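# A geometric criterion for generic well-posedness of uniformly continuous monotone variational inequality problems of the Minty type

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a closed bounded convex subset of an arbitrary real Banach space. We consider scalar monotone variational inequality problems of the Minty type on the closed convex subsets of $A$, with operators that are $\alpha$-Hölder when tested on the directions of the feasible set. For $0<\alpha<1$, we prove that all these problems have approximate solutions if and only if $A$ contains no sequence with $\inf_N Nd_N^{1+\alpha}>0$. Here $d_N$ is the infimal distance between the affine hull of at most $N$ blocks of consecutive terms and the affine hull of the remaining terms. All the problems are well-posed for a residual set of right-hand sides if and only if, in addition, $A$ has the Radon–Nikodým property. Analogous criteria hold for every regular modulus of continuity and for the class of all uniformly continuous operators.

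For Lipschitz operators, the condition on sequences is sufficient but not necessary. In this case we prove approximate solvability in every space of type 2, and show that no smaller type suffices. In the James space $J_p$, $1<p<\infty$, generic well-posedness holds exactly when $\alpha(p-1)>1$ or $(p,\alpha)=(2,1)$. We also give an application to vector quasivariational inequalities with a totally bounded family of constraint sets.

**MSC:** 49J40; 49K40; 47H05; 46B20; 46B22

**Keywords:** variational inequality problems of the Minty type; generic well-posedness; approximate solution; nonreflexive space; Radon–Nikodým property; James space

## 1 Introduction and preliminaries

The monotonicity method of Minty [1] led Browder [2] and Hartman and Stampacchia [3] to the basic existence theorem for variational inequalities, which rests on weak compactness. Well-posedness, a notion due to Tykhonov [4], asks in addition that approximate solutions converge. For problems of the Minty type, it was studied by Fang and Huang [5] in the vector case and by Lalitha and Bhatia [6] in the quasivariational case.

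Hung [7] treated the two cases together. His sufficient conditions require compactness. His characterizations require that the approximate solution sets be nonempty and that their diameters, or Kuratowski measures, tend to zero. Existence of solutions is a standing assumption in [7]. This leaves the question of which feasible sets actually provide these properties.

For convex minimization on closed bounded convex sets, the answer is classical. Approximate solutions always exist, and exact solutions exist for a dense set of linear perturbations [8]. Generic well-posedness is equivalent to the Radon–Nikodým property [9, 10].

Monotone operators behave differently. Gossez [11] found a bounded skew operator on $\ell_1$ that is not of dense type, although $\ell_1$ has the Radon–Nikodým property. Bauschke and Borwein [12] showed that a bounded linear monotone operator is of dense type exactly when its conjugate is monotone. Bauschke, Borwein, Wang and Yao [13] constructed a maximal monotone linear relation on the James space that is not of dense type. Operators of dense type have a good approximation theory [14], but this is a hypothesis on the individual operator. We know of no earlier geometric characterization for nonlinear operators with a prescribed modulus of continuity.

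In this paper we give such a characterization for every regular modulus, including $t^\alpha$ with $0<\alpha<1$ (Theorems 2.10 and 2.11). It is a quantitative form of the sequential criterion of James [15] for weak compactness. It shows precisely how much compactness can be exchanged for continuity of the operator. In the James spaces, the resulting threshold is the one in Young's theory of Stieltjes integration [16]. The Lipschitz modulus is not regular. For it we obtain sharp results in terms of type and in the James spaces, but not a criterion for arbitrary sets.

Let $X$ be a real Banach space and let $A\subset X$ be nonempty, closed, bounded and convex. A *monotone problem in $A$* consists of a nonempty closed convex set $B\subset A$ and a mapping $T:B\to X^*$ with $\langle Tx-Ty,x-y\rangle\ge0$ for $x,y\in B$. For a parameter $\lambda\in X^*$, the problem reads as follows.

$(\mathrm{MVIP}^\lambda)$ Find $\bar x\in B$ such that $\langle Ty-\lambda,y-\bar x\rangle\ge0$ for all $y\in B$.

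Its solution set is $\Psi(\lambda)$, and $D$ denotes the diameter of $B$. A finite or summable real sequence $a$ is *balanced* if $\sum a_n=0$. We write $a(U)=\sum_{n\in U}a_n$.

**Definition 1.1** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *regular* if
$$\sup_{0<t\le1}\frac{t}{\omega(t)}\int_t^1\frac{\omega(s)}{s^2}\,ds<\infty .$$
The operator $T$, and the problem, are *$\omega$-continuous* if, for some $L>0$,
$$|\langle Tx-Ty,h\rangle|\le L\,\omega(\|x-y\|)\,\|h\|,\qquad x,y\in B,\ h\in\operatorname{span}(B-B).$$
We say *$\alpha$-Hölder* if $\omega(t)=t^\alpha$, *Lipschitz* if $\omega(t)=t$, and *uniformly continuous* if some modulus works.

Only directions in $B-B$ enter the problem, so only these are tested. Operators with modulus $\omega$ in the norm of $X^*$ are of course included. Every modulus satisfies $\omega(\kappa t)\le\kappa\omega(t)$ for $\kappa\ge1$. Consequently, $\sqrt\omega$ is always a regular modulus.

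**Definition 1.2**

(i) $A$ has the *Radon–Nikodým property* (RNP) if every nonempty $S\subset A$ has nonempty slices $\{x\in S: f(x)>\beta\}$, $f\in X^*$, of arbitrarily small diameter. It suffices to consider closed convex $S$.

(ii) $X$ has *type* $r\in(1,2]$ if $\mathbb E\|\sum\gamma_kx_k\|^r\le c\sum\|x_k\|^r$ for some $c$ and all finite families $(x_k)$. Here the $\gamma_k$ are independent standard Gaussian variables.

(iii) For $1<p<\infty$, the *James space* $J_p$ consists of the real sequences $x$ with
$$\|x\|_{J_p}=\sup\Big(\sum_i|x(I_i)|^p\Big)^{1/p}<\infty,$$
where $(I_i)$ runs over the finite families of disjoint finite intervals of $\mathbb N$.

**Lemma 1.3** ([10, 17–19]) *The following facts are known.*

(i) *Closed bounded convex subsets of a separable dual space have the RNP. The unit vectors form a boundedly complete basis of $J_p$, which is a nonreflexive separable dual space.*

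(ii) (*Pisier and Xu*) *Let $v_1$ be the space of sequences of bounded variation. For $1<p<2$, the real interpolation space $(v_1,\ell_\infty)_{1-1/p,\,p}$ has type $r$ for every $r\in(1,p)$.*

(iii) (*Hilbert's inequality*) *The $n\times n$ matrix with entries $1/(k-i)$ for $k\ne i$ and zero diagonal has Euclidean operator norm at most $\pi$.*

Section 2 is organized as follows. After defining the geometric condition, we construct problems without approximate solutions. We then show that every such problem produces a sequence of the required kind. The characterizations come next, followed by examples, the Lipschitz case and the application to vector quasivariational inequalities.

## 2 Main results

Following [7], for $\varepsilon,\xi\ge0$ we put
$$\Omega(\lambda,\varepsilon)=\{x\in B:\langle Ty-\lambda,y-x\rangle\ge-\varepsilon\ \ \forall y\in B\},\qquad
\Sigma^{\lambda_0}(\xi,\varepsilon)=\bigcup_{\|\lambda-\lambda_0\|\le\xi}\Omega(\lambda,\varepsilon).$$

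**Definition 2.1** The problem is *well-posed at $\lambda_0$* if $\Psi(\lambda_0)=\{x_0\}$ and $x_n\to x_0$ whenever $x_n\in\Omega(\lambda_n,\varepsilon_n)$, $\lambda_n\to\lambda_0$ and $\varepsilon_n\to0$. It is *generically well-posed* if it is well-posed at every point of a residual subset of $X^*$. It is *approximately solvable* if $\Omega(\lambda,\varepsilon)\neq\emptyset$ for all $\lambda$ and all $\varepsilon>0$.

The set $A$ is *$\omega$-solvable* if every $\omega$-continuous monotone problem in $A$ is approximately solvable. Since $T$ may be replaced by $T-\lambda$, it is enough to test this at $\lambda=0$.

**Definition 2.2** Let $(x_n)$ be a sequence in $A$. Its *$N$th separation number* $d_N$ is the largest number such that
$$d_N\,|a(U)|\le\Big\|\sum a_nx_n\Big\| \tag{2.1}$$
for every finitely supported balanced $a$ and every union $U$ of at most $N$ intervals of $\mathbb N$. For a nondecreasing function $\omega$, the sequence is *$\omega$-separated* if
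$$\inf_N\ N\,d_N\,\omega(d_N)>0 .$$

**Remark 2.3** The number $d_N$ is the infimum, over such nonempty proper sets $U$, of the distance between the affine hulls of $\{x_n:n\in U\}$ and $\{x_n:n\notin U\}$. It is nonincreasing in $N$, and $d_1/N\le d_N\le d_1$.

The set $A$ fails to be weakly compact exactly when it contains a sequence with $d_1>0$; see [15, 20]. At the other extreme, a sequence equivalent to the basis of $\ell_1$ has $\inf d_N>0$. Our conditions lie between these two.

The operator in the first lemma is that of Gossez [11], transported from $\ell_1$. Its estimate is a variant of Young's argument [16], with a stopping-time decomposition familiar from the interpolation of spaces of bounded variation [17, 18].

**Lemma 2.4** *Let $(x_n)\subset A$ be $\omega$-separated, where either $\omega$ is a regular modulus or $\omega(s)=s^\gamma$ with $\gamma>1$. Then there is a monotone problem on $B=\overline{\operatorname{co}}\{x_n\}$ with $\Omega(0,\varepsilon)=\emptyset$ for all $\varepsilon<1$. It is $\omega$-continuous in the first case and Lipschitz in the second. Moreover, $\Psi(\lambda)=\emptyset$ whenever $D\|\lambda\|<1$.*

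*Proof* *Step 1: the set $B$.* For $a\in\ell_1$ put $h_a=\sum a_nx_n$, and let $E=\{h_a:a\text{ balanced}\}$. Inequality (2.1) extends by continuity to balanced $a\in\ell_1$. Since $d_1>0$, a balanced $a$ is determined by $h_a$, and a probability vector $\mu$ is determined by $h_\mu$.

Every point of $B$ has the form $h_\mu$. Indeed, if $(h_{\mu^j})$ is a Cauchy sequence, then by (2.1) the distribution functions of the $\mu^j$ converge uniformly. Thus $\mu^j$ converges coordinatewise to a probability vector, and hence converges in $\ell_1$. In particular, $B-B\subset E$.

*Step 2: a dual estimate.* Put $c=\inf_N Nd_N\omega(d_N)$. Distinguishing the cases $d_N\ge s$ and $d_N<s$, we get
$$\frac1{d_N}\le\frac1s+\frac{N\omega(s)}c,\qquad s>0. \tag{2.2}$$
For a sequence $g=(g_n)_{n\ge1}$, set $g_0=0$ and
$$V(g)=\sum_{n\ge1}|g_n-g_{n-1}|,\qquad \|g\|_*=\sup\Big\{\Big|\sum g_nb_n\Big|: b\in\ell_1\text{ balanced},\ \|h_b\|\le1\Big\}.$$
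Suppose that $V(g)<\infty$, and write $g=\int_0^{\|g\|_\infty}(1_{\{g>\tau\}}-1_{\{g<-\tau\}})\,d\tau$. The total number of maximal intervals in these two level sets has integral at most $V(g)$. Hence (2.1) and (2.2) give
$$\|g\|_*\le\frac{2\|g\|_\infty}{s}+\frac{V(g)\,\omega(s)}c,\qquad s>0. \tag{2.3}$$

*Step 3: the operator.* For $x=h_\mu\in B$, put $F_n=\mu_1+\dots+\mu_n$ and
$$\langle Tx,h_b\rangle=-\sum_n(F_{n-1}+F_n)\,b_n,\qquad b\text{ balanced}.$$
This functional is bounded on $E$ by (2.3), and we extend it to $X$.

Let $y=h_\nu\in B$, $a=\mu-\nu$ and $g_n=a_1+\dots+a_n$. Then
$$\langle Tx-Ty,h_b\rangle=-\sum_n(g_{n-1}+g_n)\,b_n. \tag{2.4}$$
For $b=a$ the sum telescopes to zero. So $\langle Tx-Ty,x-y\rangle=0$, and $T$ is monotone. Furthermore,
$$\langle Tx_k,x_k-x\rangle=\langle Tx,x_k-x\rangle=1-F_{k-1}-F_k\longrightarrow-1 .$$
Thus $\Omega(0,\varepsilon)=\emptyset$ for $\varepsilon<1$. The assertion about $\Psi$ follows from $\Psi(\lambda)\subset\Omega(0,D\|\lambda\|)$.

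*Step 4: continuity.* Keep $a$ and $g$, and let $t=\|x-y\|>0$. For $s>0$, put $\kappa=4t\omega(s)/c$. Let $n_0=0$, and let $n_{i+1}$ be the first $n>n_i$ with $|g_n-g_{n_i}|\ge\kappa$. Since $V(g)\le2$, this process stops at some $n_N$. Put $n_{N+1}=\infty$ and define $g^s_n=g_{n_i}$ for $n_i\le n<n_{i+1}$.

Apply (2.1) and (2.2) separately to the intervals $(n_i,n_{i+1}]$, $i<N$, on which $a$ has positive sum and to those on which it has negative sum. This gives $N\kappa\le V(g^s)\le 2t/s+N\kappa/2$. Therefore
$$\|g-g^s\|_\infty\le\frac{4t\omega(s)}c,\qquad V(g^s)\le\frac{4t}s .$$

Let $s_j=2^jt$, let $J$ be the largest index with $s_J\le D$, and write
$$g=(g-g^{s_0})+\sum_{j=1}^J(g^{s_{j-1}}-g^{s_j})+g^{s_J}.$$
Apply (2.3) to the first term with $s=s_0$, to the $j$th middle term with $s=s_j$, and to the last term with $s=D$. For the last term, use $\|g^{s_J}\|_\infty\le V(g^{s_J})\le8t/D$. With constants independent of $x$ and $y$, we obtain
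$$\|g\|_*\le c_1t\Big(1+\sum_{j=0}^J\frac{\omega(s_j)}{s_j}\Big)\le c_2\,t\int_t^{2D}\frac{\omega(s)}{s^2}\,ds .$$
The same bound holds for $(g_{n-1})_n$, because the shift changes neither supremum norms nor variations. The right-hand side is $O(\omega(t))$ in the first case and $O(t)$ in the second. By (2.4), the proof is complete. □

We turn to the converse. The next lemma replaces weak compactness by a suitable way of approaching a point of the bidual.

**Lemma 2.5** *Suppose that a monotone problem has $\Omega(0,\delta)=\emptyset$ for some $\delta>0$. Then there is an ultrafilter $\mathcal U$ on $B$ with the following properties.*

(i) *$\lim_{z,\mathcal U}\langle Ty,y-z\rangle\ge\delta$ for every $y\in B$.*

(ii) *For every Lipschitz convex $\phi:X\to\mathbb R$ and every $\eta>0$, there is a continuous affine function $\ell\le\phi$ on $X$ with $\lim_{\mathcal U}\ell\ge\lim_{\mathcal U}\phi-\eta$.*

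*Proof* Let $F$ be the convex hull of a finite subset of $B$. For each $y\in F$ there is $v\in B$ with $\langle Tv,y-v\rangle>\delta$. By compactness and the minimax theorem, there are finitely many $v_j\in B$ and convex weights $\nu_j$ such that $\sum\nu_j\langle Tv_j,y-v_j\rangle\ge\delta$ on $F$. Monotonicity gives $\langle Ty,y-\sum\nu_jv_j\rangle\ge\delta$ on $F$. By the finite intersection property, the weak\* closure of $B$ in $X^{**}$ contains a point $x^{**}$ with
$$\langle Ty,y-x^{**}\rangle\ge\delta,\qquad y\in B.$$

Call a convex set $G\subset X$ *large* if its weak\* closure contains $x^{**}$. If $G_1,\dots,G_n$ are large, then $0$ lies in the weak closure of the convex set
$$\{(u_1-z,\dots,u_n-z):u_j\in G_j,\ z\in B\}\subset X^n .$$
By Mazur's theorem, $0$ lies in its norm closure. Hence the sets $\{z\in B:d(z,G)<\eta\}$, with $G$ large and $\eta>0$, have the finite intersection property. Let $\mathcal U$ be an ultrafilter containing them. The half-spaces $\{f<x^{**}(f)+\eta\}$ are large, so $\mathcal U$ converges weak\* to $x^{**}$. This proves (i).

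For (ii), put $m=\lim_{\mathcal U}\phi$. Since $\phi$ is Lipschitz, the set $\{\phi<m-\eta/2\}$ is not large. So $(x^{**},m-\eta)$ lies outside the weak\* closure of the epigraph of $\phi$. Separate the two by a weak\* closed hyperplane. It is not vertical, because $\phi$ is finite everywhere, and it defines the required $\ell$. □

Given $\mathcal U$ and a bounded function $\Phi$ of an ordered list of variables $z_1,\dots,z_r\in B$, write
$$\operatorname{Lim}\Phi=\lim_{z_1,\mathcal U}\cdots\lim_{z_r,\mathcal U}\Phi .$$
This operation is linear, multiplicative and order preserving, and it commutes with continuous functions. Inserting a variable on which $\Phi$ does not depend has no effect. For $x\in X$ and $t\in\mathbb R^r$, put
$$q(x;t)=\operatorname{Lim}\Big\|x+\sum_{i=1}^r t_iz_i\Big\|,\qquad q(t)=q(0;t).$$
For $r=0$ we read $q(x;t)$ as $\|x\|$. Then $q$ is a seminorm, and it is unchanged when zeros are inserted in $t$. Such limit norms go back to Brunel and Sucheston [21]. Finally, put
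$$\psi_N=q(\underbrace{1,-1,\dots,1,-1}_{2N}),\qquad \rho_N=\psi_N/N .$$

**Lemma 2.6** *We have $\psi_M\le2\psi_N$ for $M\le N$. Moreover, for every set $S$ of at most $N$ indices,*
$$\rho_N\Big|\sum_{i\in S}t_i\Big|\le4\,q(x;t). \tag{2.5}$$

*Proof* For $u=(u_1,\dots,u_M)$, let $\tilde u=(u_1,-u_1,\dots,u_M,-u_M)$. Suppose that $u$ is a subsequence of $t$. Form one vector from $t$ by inserting a zero after each selected entry, and another by inserting a zero before each selected entry. Up to zeros, their difference is $\tilde u$. Hence
$$q(\tilde u)\le2q(x;t). \tag{2.6}$$
This gives the first assertion.

Now let $u=(t_i)_{i\in S}$, padded with zeros to length $N$. Shift $u$ by $-(N-1),\dots,N-1$ places and restrict each shift to the positions $1,\dots,N$. These $2N-1$ vectors add up to $(\sum u_i)(1,\dots,1)$, and each of them satisfies (2.6). Thus $|\sum u_i|\,\psi_N\le4Nq(x;t)$. □

The next proof compares the values of $T$ at interlaced averages. The use of interlaced tuples is borrowed from Kalton [22].

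**Lemma 2.7** *In the situation of Lemma 2.5, let $T$ be $\omega$-continuous for a modulus $\omega$.*

(i) *$\inf_N N\rho_N\,\omega(\rho_N)>0$.*

(ii) *If $\omega(t)=t$, then all balanced $a,a'\in\mathbb R^n$ satisfy*
$$\Big|\sum_{k=1}^n(a_1+\dots+a_k)\,a_k'\Big|\le\frac{2L}{\delta}\,q(a)\,q(a'). \tag{2.7}$$

*Proof* Fix $N$ and $w_0\in B$, and let $y=(z_1+\dots+z_N)/N$. For $0\le j\le N$, define
$$b_j=\operatorname{Lim}\langle Ty,w-w_0\rangle\quad\text{in the order }z_1,\dots,z_j,w,z_{j+1},\dots,z_N .$$
If $w$ is the last variable, Lemma 2.5(i) gives $\operatorname{Lim}\langle Ty,y-w\rangle\ge\delta$. So $\operatorname{Lim}\langle Ty,z_i-w\rangle\ge\delta$ for some $i\in\{1,\dots,N\}$.

In the argument of $T$ only, replace $z_i$ by a new variable placed immediately before $z_i$. The limit changes by at most $LD\omega(D/N)$, and it becomes $b_i-b_N$. Thus, for all large $N$,
$$b_i-b_N\ge\delta/2\quad\text{for some }1\le i<N. \tag{2.8}$$

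(i) Order $4N$ variables in consecutive groups $v_j,z_j,w_j,z_j'$, for $j=1,\dots,N$. Put
$$y=\frac1N\sum z_j,\qquad y'=\frac1N\sum z_j',\qquad h=\sum_{j>i}(v_j-w_j).$$
Then $\operatorname{Lim}\langle Ty,h\rangle=\sum_{j>i}(b_{j-1}-b_j)=b_i-b_N$. On the other hand, $\operatorname{Lim}\langle Ty',h\rangle=0$, because no variable $z'_k$ lies between $v_j$ and $w_j$. Consequently, for large $N$,
$$\delta/2\le L\,\omega(\rho_N)\,\psi_{N-i}\le2LN\rho_N\,\omega(\rho_N).$$
Since $\psi_1/2\le\psi_N\le N\psi_1$, every $\rho_N$ is positive, and (i) follows.

(ii) By continuity and homogeneity, we may assume that $a\ne0$ has integer entries. Put $P_k=\sum_{j\le k}a_j^+$, $Q_k=\sum_{j\le k}a_j^-$ and $M=P_n=Q_n$. For $0\le s\le N-M$, order the variables as follows:

- first, $s$ outer variables;
- next, for $k=1,\dots,n$, a group of $|a_k|$ variables followed by a variable $w_k$;
- last, $N-M-s$ further outer variables.

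Let $y$ be the mean of the $N$ variables that are outer or belong to a group with $a_k>0$. Define $y'$ in the same way with $a_k<0$. The vector $N(y-y')$ is a convex combination of sums $\sum a_kz_k$, with one $z_k$ from each nonempty group. Hence $\operatorname{Lim}\|y-y'\|\le q(a)/N$. Testing $Ty-Ty'$ on $\sum a_k'w_k$ gives
$$\Big|\sum_ka_k'\,(b_{s+P_k}-b_{s+Q_k})\Big|\le\frac LN\,q(a)\,q(a'). \tag{2.9}$$

The special case $a=a'=(1,-1)$ yields $|b_{s+1}-b_s|\le L\psi_1^2/N$ for $0\le s<N$. Therefore, for fixed $a$ and large $N$, the index in (2.8) satisfies $i\le N-M$. Telescoping gives
$$\sum_{s=i}^{N-M}(b_{s+P_k}-b_{s+Q_k})=(P_k-Q_k)(b_N-b_i)+O(1/N).$$
Sum (2.9) over these values of $s$, use (2.8), and let $N\to\infty$. This proves (2.7). □

It remains to pass from the limit norm to an actual sequence. This is where Lemma 2.5(ii) is used.

**Lemma 2.8** *Let $\mathcal U$ satisfy Lemma 2.5(ii), and let $\rho_1>0$. Then $B$ contains a sequence whose separation numbers satisfy*
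$$\frac1{d_N}\le24\sum_{1\le 2^j\le N}\frac1{\rho_{2^j}},\qquad N\ge1. \tag{2.10}$$

*Proof* For $f\in X^*$, write $\bar f=\lim_{\mathcal U}f$. Let $x\in X$, let $t=(t_1,t')\in\mathbb R^r$ with $t_1\ne0$, and let $\sigma>0$. Apply Lemma 2.5(ii) to the $|t_1|$-Lipschitz convex function $z\mapsto q(x+t_1z;t')$. We obtain $f$ with $\|f\|\le1$ such that
$$q(x+v;t')\ge q(x;t)-\sigma-|f(v)-t_1\bar f|,\qquad v\in X. \tag{2.11}$$
Both sides are Lipschitz in $(x,t)$, uniformly in $v$ and $f$. So, given $\sigma$ and a compact set of pairs $(x,t)$, with $t_1=0$ allowed, the functional in (2.11) can be taken from a fixed finite set.

Put $\eta=\rho_1/24$ and $\eta_k=2^{-k}\eta$, and choose any $x_1\in B$. Suppose that $x_1,\dots,x_k$ are chosen. Take a finite set $\Lambda_k$ of functionals that provides (2.11), with $\sigma=\eta_k$, for all
$$x=\sum_{n\le k}a_nx_n\ \text{ with }|a_n|\le2,\qquad t\in[-2,2]^r\ \text{ with }1\le r\le2k .$$
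Then choose $x_{k+1}\in B$ with $|f(x_{k+1})-\bar f|\le\eta_{k+1}$ for all $f\in\Lambda_1\cup\dots\cup\Lambda_k$.

Let $a\neq0$ be finitely supported and balanced, normalized by $\max_k|a_1+\dots+a_k|=1$. Put $h=\sum a_nx_n$. Consider cut points $1\le k_1<\dots<k_r$ with $r\le2k_1$. Set $k_{r+1}=\infty$, $t_j=a((k_j,k_{j+1}])$ and $x=\sum_{n\le k_1}a_nx_n$.

Apply (2.11) successively to the blocks $v=\sum_{k_j<n\le k_{j+1}}a_nx_n$, for $j=r,r-1,\dots,1$, using $\Lambda_{k_j}$. The loss at the $j$th block is at most $\eta_{k_j}+2\sum_{k_j<n\le k_{j+1}}\eta_n$. Hence
$$q(x;t_1,\dots,t_r)\le\|h\|+3\eta .$$
First take $r=1$ and a cut point with $|t_1|=1$. By (2.5), $\|h\|\ge\rho_1/4-3\eta=\rho_1/8=3\eta$. Thus $q(x;t)\le2\|h\|$ for every admissible choice of cut points, and (2.5) gives
$$\Big|\sum_{j\in S}t_j\Big|\le\frac{8\|h\|}{\rho_M}\qquad\text{if }\#S\le M. \tag{2.12}$$

Now let $U$ be a union of at most $N$ intervals. We may take them finite and nonadjacent, say $I_1<I_2<\cdots$. For the first one, $|a(I_1)|\le2\le16\|h\|/\rho_1$. For $M=2^j<N$, those of the intervals $I_{M+1},\dots,I_{2M}$ that are present are determined by at most $2M$ cut points, the first of which is at least $M$. So (2.12) applies to their union. Adding these estimates proves (2.10). □

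The last lemma corrects approximate solutions to exact ones, in the manner of Brøndsted and Rockafellar [8]; compare [14].

**Lemma 2.9** *Let $A$ be $\omega$-solvable, and consider an $\omega$-continuous monotone problem in $A$. If $\varepsilon>0$ and $x\in\Omega(\lambda,\varepsilon)$, then there are $\bar\lambda\in X^*$ and $\bar x\in\Psi(\bar\lambda)$ with*
$$\|\bar x-x\|\le2\sqrt\varepsilon,\qquad\|\bar\lambda-\lambda\|\le4\sqrt\varepsilon .$$

*Proof* Put $r=\sqrt\varepsilon$ and $B'=\{y\in B:\|y-x\|\le r\}$. For $0<\tau<1$, the problem restricted to $B'$ has an approximate solution $x'$ at $\lambda$ with tolerance $\tau^2$. Test it at $x'+\tau(y-x')$ and put $z=Tx'-\lambda$. For small $\tau$, we get
$$\langle z,y-x'\rangle\ge-\tau-LD\omega(\tau D)\ge-\varepsilon/4,\qquad y\in B'.$$
The center of the ball belongs to $B$, so the Fenchel duality theorem provides $v\in X^*$ with
$$\langle z-v,y-x'\rangle+\langle v,x-x'\rangle-r\|v\|\ge-\varepsilon/4,\qquad y\in B.$$
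Since $\langle v,x-x'\rangle\le r\|v\|$, monotonicity gives $x'\in\Omega(\lambda+v,\varepsilon/4)$. Taking $y=x$ and using $x\in\Omega(\lambda,\varepsilon)$, we also get
$$r\|v\|\le\langle z,x-x'\rangle+\varepsilon/4\le2\varepsilon .$$
Thus we have divided the tolerance by $4$, while moving $x$ by at most $\sqrt\varepsilon$ and $\lambda$ by at most $2\sqrt\varepsilon$. Iterate this step and pass to the limit in the Minty inequalities. □

We can now state the main result.

**Theorem 2.10** *Let $\omega$ be a regular modulus. The following conditions are equivalent.*

(i) *Every $\omega$-continuous monotone problem in $A$ is approximately solvable.*

(ii) *For every such problem, $\{\lambda:\Psi(\lambda)\ne\emptyset\}$ is dense in $X^*$.*

(iii) *Every sequence in $A$ satisfies $\inf_N Nd_N\,\omega(d_N)=0$.*

*The implications* (iii)$\Rightarrow$(i)$\Leftrightarrow$(ii) *hold for every modulus.*

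*Proof* Lemma 2.9 shows that (i) implies (ii). The converse follows from $\Psi(\lambda')\subset\Omega(\lambda,D\|\lambda-\lambda'\|)$. For regular $\omega$, Lemma 2.4 shows that (i) implies (iii).

Suppose that (i) fails. Lemmas 2.5 and 2.7 give an ultrafilter and $c>0$ with $M\rho_M\omega(\rho_M)\ge c$ for all $M$. Take the sequence of Lemma 2.8. Fix $N$, and define $s>0$ by $Ns\,\omega(s)=c$.

The function $t\mapsto t\omega(t)$ is strictly increasing, and $\kappa s\,\omega(\kappa s)\le\kappa^2s\,\omega(s)$ for $\kappa\ge1$. Hence $\rho_M\ge s\sqrt{N/M}$ for $M\le N$. By (2.10),
$$\frac1{d_N}\le\frac{24}s\sum_{1\le2^j\le N}\sqrt{\frac{2^j}{N}}\le\frac{84}s .$$
Therefore $Nd_N\omega(d_N)\ge c/84^2$ for all $N$, and (iii) fails. □

The next theorem adds well-posedness. Its proof uses the slicing argument of Kenderov; see [10].

**Theorem 2.11** *For any modulus $\omega$, the following conditions are equivalent.*

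(i) *Every $\omega$-continuous monotone problem in $A$ is generically well-posed.*

(ii) *Every such problem is well-posed at a dense set of parameters.*

(iii) *$A$ is $\omega$-solvable and has the RNP.*

*If $\omega$ is regular, they hold if and only if $A$ has the RNP and contains no $\omega$-separated sequence.*

*Proof* By Baire's theorem, (i) implies (ii). Assume (ii). Then $A$ is $\omega$-solvable by Theorem 2.10. For $T=0$, we have $\Omega(\lambda,\varepsilon)=\{x\in B:\lambda(x)\ge\sup_B\lambda-\varepsilon\}$. So every nonempty closed convex $B\subset A$ has arbitrarily small slices, and (iii) holds.

Assume (iii), and fix a problem. The sets
$$G_k=\{\lambda:\operatorname{diam}\Sigma^\lambda(\xi,\varepsilon)<1/k\text{ for some }\xi,\varepsilon>0\}$$
are open. If $\lambda\in\bigcap G_k$, the nonempty closed sets $\Omega(\lambda,\varepsilon)$ shrink to one point, and the problem is well-posed at $\lambda$. It remains to prove that each $G_k$ is dense.

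Let $W\subset X^*$ be nonempty and open. By Theorem 2.10, the set $S=\bigcup_{\lambda\in W}\Psi(\lambda)$ is nonempty. Take a nonempty slice $S_0=\{x\in S:f(x)>\beta\}$ of diameter less than $1/(2k)$. Choose $\lambda_0\in W$ and $x_0\in S_0\cap\Psi(\lambda_0)$. Then choose $\tau>0$ with $\lambda_1=\lambda_0+\tau f\in W$.

If $x\in\Psi(\lambda)$, testing both Minty inequalities at $(x+x_0)/2$ gives $\langle\lambda-\lambda_0,x-x_0\rangle\ge0$. Hence
$$f(x)\ge f(x_0)-D\|\lambda-\lambda_1\|/\tau .$$
So $\Psi(\lambda)\subset S_0$ for all $\lambda$ near $\lambda_1$. By Lemma 2.9, when $\xi$ and $\varepsilon$ are small, every point of $\Sigma^{\lambda_1}(\xi,\varepsilon)$ lies within $2\sqrt\varepsilon$ of $S_0$. Thus $\lambda_1\in G_k\cap W$.

The last assertion follows from Theorem 2.10. □

**Corollary 2.12** *All uniformly continuous monotone problems in $A$ are approximately solvable if and only if no sequence in $A$ satisfies $Nd_N\to\infty$. They are all generically well-posed if and only if, in addition, $A$ has the RNP.*

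*Proof* On a bounded set, an $\omega$-continuous operator is $\sqrt\omega$-continuous. So it suffices to show that $Nd_N\to\infty$ exactly when the sequence is $\omega$-separated for some regular $\omega$.

If $Nd_N$ is bounded along a subsequence, then $d_N\to0$ and $Nd_N\omega(d_N)\to0$ along it. Conversely, let $Nd_N\to\infty$. The function
$$t\mapsto\sup_N\frac{\min\{1,t/d_N\}}{Nd_N}$$
is bounded and tends to $0$ with $t$. Its least concave majorant is a bounded modulus $\omega_1$ with $Nd_N\omega_1(d_N)\ge1$. Take $\omega=\sqrt{\omega_1}$. □

The following example shows that these conditions hold on some sets that are not weakly compact, and that the RNP is a separate requirement.

**Example 2.13** Let $(x_n)$ be a sequence of diameter $R$ in $c_0$. Along a coordinatewise convergent subsequence, we can choose $n_1<\dots<n_{2N}$ so that the differences $x_{n_{2i-1}}-x_{n_{2i}}$ are almost disjointly supported and their sum has norm at most $R+1$. Thus $Nd_N\le R+1$. In particular, the unit ball of $c_0$ satisfies the condition on sequences in Corollary 2.12, but it lacks the RNP.

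Now let
$$A=\{x\in c_0:1=x(1)\ge x(2)\ge\cdots\}.$$
This set is not weakly compact. The map $\mu\mapsto(\sum_{k\ge n}\mu_k)_n$ is a nonexpansive affine homeomorphism from the probability simplex of $\ell_1$ onto $A$.

A bounded set has arbitrarily small slices exactly when, for each $\varepsilon>0$, one of its points lies outside the closed convex hull of its points at distance at least $\varepsilon$ from that point. So $A$ inherits the RNP from the simplex. Hence every uniformly continuous monotone problem in $A$ is generically well-posed.

For Lipschitz operators, inequality (2.7) gives more than Theorem 2.10. The next proof uses the logarithmic growth of triangular truncation, as in Kwapień and Pełczyński [23]. Nonreflexive spaces of type 2 exist; see [17, 18].

**Theorem 2.14** *If $X$ has type 2, then every Lipschitz monotone problem on a closed bounded convex subset of $X$ is approximately solvable, and it is solvable for a dense set of parameters. For each $r\in(1,2)$, both assertions fail in some space of type $r$.*

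*Proof* Suppose that some Lipschitz monotone problem in a space of type 2 is not approximately solvable. Then Lemmas 2.5 and 2.7 give (2.7). For $u\in\mathbb R^n$, put $\hat u=(u_1,\dots,u_n,-\sum u_k)$.

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$. Type 2 gives $\mathbb E\|\sum\gamma_k(z_k-z_{n+1})\|^2\le cnD^2$ for all $z_k\in B$. The limits defining $q(\hat u)$ are uniform for $u$ in the unit sphere. By homogeneity, $\mathbb E\,q(\hat\gamma)^2\le cnD^2$.

For an orthogonal matrix $O$, apply (2.7) to $a=\hat\gamma$ and $a'=\widehat{O\gamma}$ and take expectations. By the Cauchy–Schwarz inequality,
$$\sum_{1\le i\le k\le n}O_{ki}\le c'n,$$
where $c'$ does not depend on $n$ or $O$. By convexity, this holds for every matrix of Euclidean operator norm at most one. Lemma 1.3(iii) now gives $\sum_{j<n}(n-j)/j\le\pi c'n$, which is false for large $n$. This proves approximate solvability, and Theorem 2.10 gives dense solvability.

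Next, let $r<p<2$, $\theta=1-1/p$ and $X=(v_1,\ell_\infty)_{\theta,p}$. This space has type $r$ by Lemma 1.3(ii). The sequence $x_n=1_{[n,\infty)}$ is bounded in $v_1$, and hence in $X$.

If $U$ is a union of at most $N$ finite intervals, the functional $g\mapsto\sum_{n\in U}(g_n-g_{n-1})$ has norm at most $1$ on $v_1$ and at most $2N$ on $\ell_\infty$. By interpolation, $d_N\ge cN^{-\theta}$ for some $c>0$. Thus the sequence is $\omega$-separated for $\omega(s)=s^{1/(p-1)}$. Since $1/(p-1)>1$, Lemma 2.4 provides the required Lipschitz problem. □

In the James spaces, the answer is complete, including the endpoints.

**Theorem 2.15** *Let $1<p<\infty$ and $0<\alpha\le1$. All $\alpha$-Hölder monotone problems on closed bounded convex subsets of $J_p$ are generically well-posed if and only if*
$$\alpha(p-1)>1\qquad\text{or}\qquad(p,\alpha)=(2,1).$$
*In every other case, some such problem has no solution for any sufficiently small $\lambda$.*

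*Proof* By Hölder's inequality, the unit vectors of $J_p$ satisfy $d_N\ge N^{-(p-1)/p}$. They are therefore $s^\gamma$-separated for every $0<\gamma\le1/(p-1)$. Lemma 2.4 covers all the negative cases: take $\gamma=\alpha$ if $\alpha<1$, and $\gamma=1/(p-1)$ if $\alpha=1$ and $p<2$.

In the positive cases, Lemma 1.3(i) and Theorem 2.11 reduce the claim to approximate solvability. Suppose that it fails for a problem with $B$ in the ball of radius $R$, and take $\mathcal U$ from Lemma 2.5. We claim that
$$q(a)\le6R\,\|a\|_{J_p}\qquad\text{for all balanced }a\in\mathbb R^n. \tag{2.13}$$

Let $\bar z\in J_p$ be the coordinatewise limit of $z$ along $\mathcal U$; then $\|\bar z\|\le R$. Let $l$ be the limit of the coordinate sum of $z-\bar z$; then $|l|\le2R$. We can choose $z_1,\dots,z_n\in B$ successively so that the following hold up to arbitrarily small errors:

- $\|\sum a_kz_k\|=q(a)$;
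- $z_k-\bar z=r_k$, where $\|r_k\|\le2R$ and the $r_k$ are supported in successive finite intervals $E_k$;
- the coordinate sum of each $r_k$ is $l$.

Since $a$ is balanced, $\bar z$ cancels, and it remains to estimate $\|\sum a_kr_k\|$. An interval of $\mathbb N$ contains some consecutive $E_k$ and cuts at most two others. For a family of disjoint intervals, Minkowski's inequality therefore gives, up to the same small errors,
$$\Big\|\sum a_kr_k\Big\|\le|l|\,\|a\|_{J_p}+2\cdot2R\Big(\sum|a_k|^p\Big)^{1/p}\le6R\|a\|_{J_p}.$$
This proves (2.13).

It follows that $\rho_N=O(N^{-(p-1)/p})$. If $\alpha(p-1)>1$, then $N\rho_N^{1+\alpha}\to0$, contrary to Lemma 2.7(i).

Finally, let $p=2$ and $\alpha=1$. Consider the lacunary sums
$$\varphi(t)=\sum_{j=1}^m2^{-j}\sin(2\pi4^jt),\qquad\chi(t)=\sum_{j=1}^m2^{-j}\cos(2\pi4^jt).$$
They are $\frac12$-Hölder with a constant independent of $m$. Let $a$ and $a'$ be their increments on the uniform partition of $[0,1]$ into $n$ parts. These vectors are balanced, and their $J_2$ norms are bounded independently of $m$ and $n$. As $n\to\infty$, the left-hand side of (2.7) tends to $|\int_0^1\varphi\,\chi'\,dt|=\pi m$. For large $m$, this contradicts (2.7) and (2.13). □

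**Remark 2.16**

(i) In the counterexamples of Theorem 2.15, the closed span of $B-B$ is a hyperplane. Extending the functionals through a bounded projection makes $T$ $\alpha$-Hölder in the norm of $J_p^*$. So the theorem also holds for the usual notion of Hölder continuity.

(ii) The unit vectors of $J_2$ are $\omega$-separated for $\omega(t)=t$, while the unit ball of $J_2$ is $\omega$-solvable. Hence regularity cannot be dropped from the implication (i)$\Rightarrow$(iii) of Theorem 2.10. We do not have an exact geometric criterion for Lipschitz operators on arbitrary sets.

We finish with the vector quasivariational setting of [7]. Let $Y\ne\{0\}$ be a Banach space, and let $C\subset Y$ be a closed convex pointed cone with nonempty interior. Write $v\not<0$ for $v\notin-\operatorname{int}C$. Let $K:A\to2^A$ have nonempty closed convex values, and let $T:A\to L(X,Y)$.

$(\mathrm{MQVIP})$ Find $\bar x\in K(\bar x)$ such that $\langle Ty,y-\bar x\rangle\not<0$ for all $y\in K(\bar x)$.

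For $\xi>0$ and $\varepsilon\in\operatorname{int}C$, we relax both requirements and put
$$\Theta(\xi,\varepsilon)=\{x\in A:d(x,K(x))\le\xi,\ \ \langle Ty,y-x\rangle+\varepsilon\not<0\ \ \forall y\in K(x)\}.$$
We denote the Hausdorff metric by $H$ and the Kuratowski measure of noncompactness by $\zeta$.

**Theorem 2.17** *Let $\omega$ be a modulus, and assume the following.*

(i) *$A$ is $\omega$-solvable; for instance, $A$ contains no $\omega$-separated sequence.*

(ii) *$\langle Tx-Ty,x-y\rangle\in C$ and $\|Tx-Ty\|\le L\omega(\|x-y\|)$ for $x,y\in A$.*

(iii) *$K$ is $H$-continuous, and the family $\{K(x):x\in A\}$ is totally bounded for $H$.*

*Then every $\Theta(\xi,\varepsilon)$ is nonempty. If also $\zeta(\Theta(\xi,\varepsilon))\to0$ as $(\xi,\varepsilon)\to(0,0)$, then* (MQVIP) *has a solution, and every sequence $x_n\in\Theta(\xi_n,\varepsilon_n)$ with $(\xi_n,\varepsilon_n)\to(0,0)$ has a subsequence converging to a solution.*

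*Proof* Choose $c^*\in Y^*$ of norm one that is nonnegative on $C$. It is positive on $\operatorname{int}C$. The operator $Sx=c^*\circ Tx$ is monotone, bounded and $\omega$-continuous.

Fix $0<\tau<\xi$. Choose values $B_1,\dots,B_n$ of $K$ such that every $K(x)$ is at $H$-distance less than $\tau$ from one of them. By (i), there are $u_i\in B_i$ with $\langle Sy,y-u_i\rangle\ge-\tau$ for all $y\in B_i$. Put $\phi_i(x)=\max\{0,\tau-H(K(x),B_i)\}$. By Brouwer's theorem, the map $x\mapsto\sum\phi_i(x)u_i/\sum\phi_i(x)$ has a fixed point $x\in\operatorname{co}\{u_1,\dots,u_n\}$.

This point is a convex combination of those $u_i$ for which $H(K(x),B_i)<\tau$. Hence $d(x,K(x))\le\tau$. Given $y\in K(x)$, compare it with a point of each such $B_i$ at distance less than $\tau$, and take the convex combination of the resulting inequalities. We obtain
$$\langle Sy,y-x\rangle\ge-\tau-\tau\sup_A\|S\|-L\omega(\tau)\operatorname{diam}A .$$
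For small $\tau$, the right-hand side exceeds $-c^*(\varepsilon)$. Then $x\in\Theta(\xi,\varepsilon)$.

Now let $x_n\in\Theta(\xi_n,\varepsilon_n)$ with $(\xi_n,\varepsilon_n)\to(0,0)$. For fixed $(\xi,\varepsilon)$, we eventually have $\xi_n\le\xi$ and $\varepsilon-\varepsilon_n\in C$, so that $x_n\in\Theta(\xi,\varepsilon)$. Thus $\zeta(\{x_n\})=0$, and a subsequence converges to some $\bar x\in A$.

By the continuity of $K$, we have $\bar x\in K(\bar x)$. Moreover, along this subsequence, each $y\in K(\bar x)$ is a limit of points $y_n\in K(x_n)$. Since the complement of $-\operatorname{int}C$ is closed, $\langle Ty,y-\bar x\rangle\not<0$. So $\bar x$ is a solution. □
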